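# A Short Convergence Proof, with Corrected Hypotheses, for the Trust Region Method with Simple Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Sun and Zhang state that their nonmonotone trust region method with simple model satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ whenever $f$ is continuously differentiable and bounded below. We give a short, self-contained proof under exactly these assumptions on $f$, provided that the weight sums $Q_k$ of the nonmonotone rule are bounded, as they are when $\eta_{\max}<1$. This proviso is necessary: for every prescribed weight sequence with unbounded $Q_k$, the statement fails for some bounded smooth function of two variables. For arbitrary weights, the same short proof applies if the iterates are bounded or the gradient is uniformly continuous on the initial level set.

**Key words.** unconstrained optimization, trust region method, nonmonotone technique, Armijo condition, global convergence

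**AMS(2010)** 65K05, 90C30

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

for a continuously differentiable function $f:R^n\to R$. At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. All norms are Euclidean.

For large $n$, Zhou, Sun and Zhang [13] proposed a trust region method whose model Hessian is a scalar matrix $\gamma_kI$ of Barzilai-Borwein type [2]. Trial values are compared with the weighted average $C_k$ of Zhang and Hager [12], which Mo, Liu and Yan [5] had earlier used in a trust region method. It is defined by $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}, \tag{1.2}$$

where $\eta_k\in[\eta_{\min},\eta_{\max}]\subset[0,1]$. The main theorem of [13], Theorem 4.4, asserts that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

if $f$ is bounded below.

The proof in [13] follows the classical pattern of trust region analysis [3, 6, 9]. It bounds the predicted reduction in two cases, and shows by Taylor expansion that the monotone reduction ratio tends to one as the radius shrinks. It then extracts a subsequence of vanishing radii and repeats the ratio estimate for auxiliary rejected subproblems. Xu and An [11] use the same scheme for a related method, assuming a bounded level set. The recent framework of Rieussec and Bastin [10] for monotone methods also rests on a two-sided ratio estimate, and assumes a Lipschitz gradient. For nonmonotone line searches, Grapiglia and Sachs [4, Theorem 3.1] give a simple proof of (1.3) when the gradient is Lipschitz and the gap between the reference value and $f_k$ tends to zero.

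Our aim is a proof that needs no estimate of the model error, no limit of the ratio and no subsequence. Since $\gamma_k\ge0$, the model never predicts more decrease than its linear part. A rejected step therefore violates the ordinary Armijo condition [1], in which neither $\gamma_k$ nor $C_k$ appears. This gives one short lemma, from which both the finiteness of the inner loop and the convergence theorem follow.

The statement in [13] needs a correction, because **it is false for the admissible choice $\eta_k\equiv1$**. We prove it with no further assumption on $f$ whenever $\{Q_k\}$ is bounded. For $n\ge2$, these are exactly the prescribed weight sequences for which it is true. For all other weights we prove (1.3) if the iterates are bounded or $\nabla f$ is uniformly continuous on the level set

$$\mathcal L=\{x\in R^n: f(x)\le f_0\}.$$

The individual tools are known. Summing the decrease of $C_k$ against the harmonic series is due to Zhang and Hager [12] and is also used in [13]. Bounding the radius below by induction is standard [3, Section 6.4]. So is the use of summable steps to dispense with uniform continuity (see [6]). The auxiliary function in Lemma 3.1 comes from line search theory (see [7]). Building an objective around a divergent run is a familiar way to obtain counterexamples (see [8]). Our contribution is the shorter route through these tools, together with the exact condition on the weights.

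Section 2 recalls the method, and Section 3 contains the whole convergence proof. Section 4 gives the counterexamples, on which that proof does not depend. Section 5 concludes.

## 2. Algorithm

For the current radius $\Delta$, the trial step solves

$$\min\ q_k(s)=f_k+g_k^Ts+\tfrac12\gamma_ks^Ts\quad\text{s.t.}\quad\|s\|\le\Delta .$$

Let $g_k\neq0$ and $\gamma_k\ge 0$. Among steps of a given length, $q_k$ is smallest along $-g_k$. Minimizing over the length gives

$$s=td_k,\qquad d_k=-\frac{g_k}{\|g_k\|},\qquad t=\min\Big\{\Delta,\frac{\|g_k\|}{\gamma_k}\Big\}, \tag{2.1}$$

with the convention $\|g_k\|/0=\infty$. The predicted reduction and the ratio are

$$\mathrm{Pred}(s)=q_k(0)-q_k(s)=t\big(\|g_k\|-\tfrac12\gamma_kt\big),\qquad \rho=\frac{C_k-f(x_k+s)}{\mathrm{Pred}(s)}. \tag{2.2}$$

**Algorithm 2.1** (Zhou, Sun and Zhang [13])

Step 0. Choose $x_0$, $\Delta_0>0$, $0<\mu<\nu_1<\nu_2<1$, $0<c_1<1<c_3<c_2$, $\gamma_{\max}>0$, $\eta_{\min}\in[0,1)$ and $\eta_{\max}\in[\eta_{\min},1]$. Put $k=0$, $\Delta=\Delta_0$, $\gamma_0=1$, $C_0=f_0$, $Q_0=1$.

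Step 1. Stop if $g_k=0$.

Step 2. Compute $s$ and $\rho$ from (2.1) and (2.2).

Step 3. If $\rho<\mu$, reject $s$, replace $\Delta$ by $c_1\Delta$ and return to Step 2.

Step 4. Accept $s$, and put $x_{k+1}=x_k+s$ and $t_k=\|s\|$. If $\rho\ge\nu_2$ and $t_k=\Delta$, multiply $\Delta$ by $c_2$. Otherwise, if $\rho\ge\nu_1$, multiply $\Delta$ by $c_3$.

Step 5. Compute $\gamma_{k+1}\in[0,\gamma_{\max}]$, choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and apply (1.2). Increase $k$ by one and return to Step 1.

**Remark 2.2** We allow any rule that computes $\gamma_{k+1}\in[0,\gamma_{\max}]$ from the iterates so far and their function values and gradients. This includes all the schemes of [13]. With $\Gamma=\max\{1,\gamma_{\max}\}$ we have

$$0\le\gamma_k\le\Gamma,\qquad 1\le Q_{k+1}\le Q_k+1\le k+2. \tag{2.3}$$

If $\eta_{\max}<1$, induction gives $Q_k\le1/(1-\eta_{\max})$. If Step 1 uses a positive tolerance, (1.3) yields finite termination.

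## 3. Convergence Analysis

Since $0\le\gamma_kt\le\|g_k\|$, formula (2.2) shows that every trial step satisfies

$$\tfrac12t\|g_k\|\le\mathrm{Pred}(s)\le t\|g_k\|. \tag{3.1}$$

An accepted step has $f_{k+1}<C_k$, and $C_{k+1}$ is a convex combination of these two numbers. Hence every iterate satisfies

$$f_k\le C_k\le f_0. \tag{3.2}$$

**Lemma 3.1** *If a trial step of length $t$ is rejected at $x_k$, then there is $y\in\mathcal L$ with*

$$\|y-x_k\|<t\qquad\text{and}\qquad\|\nabla f(y)-g_k\|\ge(1-\mu)\|g_k\|.$$

**Proof.** Let $\varphi(r)=f(x_k+rd_k)+\mu r\|g_k\|$. By (3.1), the rejection and (3.2),

$$\varphi(t)\ge f(x_k+s)+\mu\,\mathrm{Pred}(s)>C_k\ge\varphi(0).$$

Also $\varphi'(0)=-(1-\mu)\|g_k\|<0$. So $\varphi$ attains its minimum over $[0,t]$ at an interior point $\xi$. The point $y=x_k+\xi d_k$ satisfies $f(y)\le\varphi(\xi)\le \varphi(0)\le f_0$ and

$$(\nabla f(y)-g_k)^Td_k=\varphi'(\xi)-\varphi'(0)=(1-\mu)\|g_k\|.$$

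As $\|d_k\|=1$, the lemma follows. □

Because $\nabla f$ is continuous at $x_k$, the lemma shows that all sufficiently short trial steps at $x_k$ are accepted. Thus the loop between Steps 2 and 3 is finite.

**Theorem 3.2** *Let $f$ be continuously differentiable and bounded below, and let Algorithm 2.1 generate an infinite sequence $\{x_k\}$. Then $\liminf_{k\to\infty}\|g_k\|=0$ under any one of the following conditions:*

*(a) $\{Q_k\}$ is bounded, as it is when $\eta_{\max}<1$;*

*(b) $\{x_k\}$ is bounded, as it is when $\mathcal L$ is bounded;*

*(c) $\nabla f$ is uniformly continuous on $\mathcal L$.*

**Proof.** Suppose not. As no $g_k$ vanishes, there is $\tau>0$ with $\|g_k\|\ge\tau$ for all $k$. By (3.1), accepted steps satisfy $C_k-f_{k+1}\ge\frac12\mu\tau t_k$. Therefore (1.2) and (3.2) give

$$\frac{\mu\tau}{2}\sum_{k=0}^\infty\frac{t_k}{Q_{k+1}}\le\sum_{k=0}^\infty\frac{C_k-f_{k+1}}{Q_{k+1}}=\sum_{k=0}^\infty(C_k-C_{k+1})\le f_0-\inf f<\infty. \tag{3.3}$$

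Under (a), this yields $\sum t_k<\infty$, so (b) holds. Under (b), $\nabla f$ is uniformly continuous on a closed ball containing all points within distance one of the iterates. Under (c), it is uniformly continuous on $\mathcal L$, which contains the iterates. In every case there is $\delta>0$, independent of $k$, such that

$$y\in\mathcal L,\quad\|y-x_k\|<\delta\quad\Longrightarrow\quad\|\nabla f(y)-g_k\|<(1-\mu)\tau .$$

By Lemma 3.1, no trial step of length at most $\delta$ is rejected. The radius is therefore reduced only when it exceeds $\delta$, so it never falls below $\min\{\Delta_0,c_1\delta\}$. Now (2.1) and (2.3) give

$$\frac{t_k}{Q_{k+1}}\ge\frac{\min\{\Delta_0,\ c_1\delta,\ \tau/\Gamma\}}{k+2}\qquad\text{for all }k,$$

which contradicts (3.3). □

## 4. Counterexamples for Unbounded Weight Sums

Theorem 4.4 of [13] assumes none of (a)-(c). The last step of its proof takes a Taylor remainder estimate obtained at one fixed iterate and applies it along an infinite sequence of iterates. This requires a uniformity that continuous differentiability does not supply. We show that the gap cannot be closed.

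In both constructions we run the algorithm on assigned values and gradients, and afterwards find a function with these data. The algorithm applied to that function then repeats the same run.

**Lemma 4.1** *Let $Z\subset R^n$ have finitely many points in each bounded set, and let $a_z\in R$ and $v_z\in R^n$, $z\in Z$, be bounded families. Then some bounded $f\in C^\infty(R^n)$ satisfies $f(z)=a_z$ and $\nabla f(z)=v_z$ for all $z\in Z$.*

**Proof.** Put $r_z=\min\{1,\frac13\mathrm{dist}(z,Z\setminus\{z\})\}>0$. The closed balls with centers $z$ and radii $r_z$ are disjoint, and each bounded set meets only finitely many of them. Take a smooth $\chi:R^n\to[0,1]$ that is supported in the unit ball and equals one near the origin. Then

$$f(x)=\sum_{z\in Z}\chi\Big(\frac{x-z}{r_z}\Big)\big(a_z+v_z^T(x-z)\big)$$

has the required properties. □

We begin with $\eta_k\equiv1$, the value listed for the experiments in [13].

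**Proposition 4.2** *Let $\eta_k\equiv1$ and $x_0=0$, and fix the other parameters and the rule for $\gamma_k$. There is a bounded $f\in C^\infty(R)$ for which Algorithm 2.1 generates an infinite sequence with $g_k=-1$ for all $k$.*

**Proof.** Assign the value $1$ to $x_0$, the value $0$ to every trial point, and the derivative $-1$ to all these points. All steps point to the right, so the assignments are consistent, and $C_k=1/(k+1)$.

By (3.1), a trial step of length $t\le1/(k+1)$ in iteration $k$ has $\rho\ge1$ and is accepted. Hence each inner loop is finite, and up to iteration $k$ the radius stays at least $\min\{\Delta_0,c_1/(k+1)\}$. Consequently

$$t_k\ge\min\Big\{\Delta_0,\ \frac{c_1}{k+1},\ \frac1\Gamma\Big\},$$

and $x_k\to+\infty$. Iteration $k$ has finitely many trial points, all to the right of $x_k$. So each bounded set contains finitely many assigned points, and Lemma 4.1 applies. □

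With a second variable, the same failure occurs whenever (a) is violated by a prescribed weight sequence.

**Theorem 4.3** *Let $n\ge2$. Fix $x_0$, the parameters, the rule for $\gamma_k$ and a weight sequence $\{\eta_k\}$ for which $\{Q_k\}$ is unbounded. There is a bounded $f\in C^\infty(R^n)$ for which Algorithm 2.1 generates an infinite sequence with $\|g_k\|=1$ for all $k$.*

**Proof.** We first choose target step lengths. Take indices $k_1<k_2<\cdots$ with $Q_{k_j+1}\ge2^j$, and put

$$\beta=\min\{\Delta_0,1/\Gamma\},\qquad i(k)=\min\{k_j-k:\ k_j\ge k\},\qquad b_k=\beta c_3^{-i(k)}.$$

Then $b_k\le\beta$, $b_{k_j}=\beta$ and $b_{k+1}\le c_3b_k$. If $k+i=k_j$ with $i\ge0$, then (2.3) gives $2^j\le Q_{k+1}+i\le(i+1)Q_{k+1}$. Therefore

$$S:=\sum_{k=0}^\infty\frac{b_k}{Q_{k+1}}\le\beta\sum_{j=1}^\infty2^{-j}\sum_{i=0}^\infty(i+1)c_3^{-i}<\infty. \tag{4.1}$$

Next we assign the data, starting with $f_0=0$. On reaching $x_k$, choose a unit vector $d_k$ with first coordinate at least $\frac12$ such that the ray $\{x_k+td_k:t>0\}$ misses the finitely many points that already have values. This is possible because $n\ge2$. Put $g_k=-d_k$. To a trial point $x_k+td_k$ assign the value

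$$\begin{cases}C_k-\mathrm{Pred}(td_k),& t\le b_k,\\ C_k,& t>b_k.\end{cases}$$

In the first case $\rho=1$ and the step is accepted. In the second case $\rho=0$, the step is rejected, and we assign the gradient $0$ to the trial point. Each inner loop is thus finite. A trial point can recur only within one iteration, where it receives the same data again.

We claim that $\Delta\ge c_1b_k$ at every trial of iteration $k$. This holds at the first trial of iteration $0$. A rejection in iteration $k$ requires $\Delta>b_k$, so it preserves the bound. An acceptance multiplies the radius by at least $c_3$, and $c_3c_1b_k\ge c_1b_{k+1}$. The claim follows by induction.

Since $b_k\le1/\Gamma$, the claim and (2.1) give $t_k\ge c_1b_k$. In particular $t_{k_j}\ge c_1\beta$ for all $j$, so the first coordinate of $x_k$ increases to $+\infty$. The trial points of iteration $k$ have larger first coordinate than $x_k$. Hence each bounded set contains finitely many assigned points.

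Finally, (1.2) and (3.1) give

$$0\le C_k-C_{k+1}=\frac{\mathrm{Pred}(t_kd_k)}{Q_{k+1}}\le\frac{b_k}{Q_{k+1}}.$$

By (4.1), $C_k\in[-S,0]$, so all assigned values lie in $[-S-\beta,0]$. All assigned gradients have norm at most one. Lemma 4.1 now provides $f$. □

## 5. Conclusion

The convergence of the trust region method with simple model rests on the two inequalities in (3.1). The upper bound turns a rejection into a failure of the Armijo condition, and the lower bound turns an acceptance into a decrease of $C_k$.

For $n\ge2$ and a prescribed weight sequence, Theorems 3.2 and 4.3 show that Theorem 4.4 of [13] holds for all continuously differentiable functions bounded below if and only if $\{Q_k\}$ is bounded. For the remaining weights, including $\eta_k\equiv1$, its conclusion holds when the iterates are bounded or the gradient is uniformly continuous on the initial level set.

# References

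[1] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific J. Math.* 16 (1966) 1-3.

[2] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988) 141-148.

[3] A.R. Conn, N.I.M. Gould, Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, (2000).

[4] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072.

[5] J. Mo, C. Liu, S. Yan, A nonmonotone trust region method based on nonincreasing technique of weighted average of the successive function values, *J. Comput. Appl. Math.* 209 (2007) 97-108.

[6] J.J. Moré, Recent developments in algorithms and software for trust region methods, in *Mathematical Programming: The State of the Art*, Springer, Berlin, (1983) 258-287.

[7] J.J. Moré, D.J. Thuente, Line search algorithms with guaranteed sufficient decrease, *ACM Trans. Math. Software* 20 (1994) 286-307.

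[8] V. Patel, A.S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, arXiv:2210.02418.

[9] M.J.D. Powell, Convergence properties of a class of minimization algorithms, in *Nonlinear Programming 2*, Academic Press, New York, (1975) 1-27.

[10] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202.

[11] X. Xu, C. An, A trust region method with regularized Barzilai-Borwein step-size for large-scale unconstrained optimization, arXiv:2409.14383.

[12] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004) 1043-1056.

[13] Q. Zhou, W. Sun, H. Zhang, A new trust region method with simple model for large-scale optimization, preprint, (2015). A journal version appeared as: A new simple model trust-region method with generalized Barzilai-Borwein parameter for large-scale optimization, *Sci. China Math.* 59 (2016) 2265-2280. Our numbering and comments refer to the preprint only.
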